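\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Estimating linear response statistics from unperturbed trajectories:\\ A worst-case curse of dimensionality}
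\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long an unperturbed trajectory must be observed in order to determine the linear response of a high-dimensional system. We consider It\^o diffusions on $\R^d$ with known isotropic additive noise, an unknown smooth $L$-Lipschitz drift, and an invariant density whose Poincar\'e constant is at most one. The target is the response of the mean of one coordinate to a constant force along that coordinate. Under detailed balance this response is a variance, and it can be estimated in a time independent of $d$ and $L$. Without detailed balance, for large $d$ and for $L$ at least a fixed power of $d$, we prove that the worst-case observation time needed for a small fixed accuracy is $L^{\Theta(d)}$. This holds even if the full state is recorded continuously and without error. The lower bound comes from two random ensembles of drifts whose averaged trajectory laws are within $L^{-cd}$ in total variation up to time $L^{cd}$. Every drift in the first ensemble is reversible and has response at least $c>0$. Every drift in the second has entropy production at least $c$ and response at most $-c$. On this time scale, therefore, no method can determine the sign of the response or verify detailed balance uniformly over the class. The construction combines Doob transforms by random harmonic functions on a tree with expander graphs thickened in $\R^d$.
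\end{abstract}

\section{Introduction}\label{sec:intro}

The Fluctuation-Dissipation Theory (FDT) predicts the reaction of a system to a weak force from its unforced fluctuations \cite{Kubo}. This is most useful when the experiment cannot be performed, as in climate science \cite{Leith,MAG}. Such systems are high-dimensional and do not satisfy detailed balance. Response formulas remain valid for them \cite{Agarwal,HM,BMW,SS}, but these formulas contain either the invariant density or the drift, and a time series displays neither.

Zhang, Harlim and Li \cite{ZHL} estimated the invariant density by orthogonal polynomials in a reproducing kernel Hilbert space and proved consistency of a suitably restricted response estimator. Their error bound grows exponentially with the dimension, and they conclude by attributing this to their tensor product basis. Other approaches use kernel density estimates \cite{CH} or neural networks trained by score matching \cite{GDBS,GFS}, and the latter perform well on some high-dimensional examples. We are led to ask whether the exponential cost belongs to the method or to the problem.

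Lower bounds for estimating a whole function \cite{Stone} or a drift \cite{BIM} do not answer this question, because the response is a single number. It is an average derivative, and in a fixed dimension, with enough smoothness, average derivatives can be estimated at the parametric rate \cite{HS}. Moreover, under detailed balance the response of a coordinate to a constant force equals its variance. It is then easy to estimate however complicated the density may be. One could hope for a similar shortcut in general.

The obstructions to passive inference that we know of rely on missing information. Lucente et al.\ \cite{Lucente} consider linear systems of which only some variables are observed. In the examples of Thommen \cite{Thommen} and Gopalakrishnan \cite{Gopal}, one unperturbed process is coupled to the perturbation in two different ways. Aznagulov \cite{Azn} studies the loss of evidence for irreversibility caused by gaps between observations. In this paper the whole state is seen at all times, and both the noise and the force are known. The response is thus determined by the law of the data. We show that, in a class of rapidly mixing diffusions with Lipschitz constant polynomial in $d$, finding even its sign takes a time exponential in $d$. To our knowledge, this is the first lower bound of this kind for the linear response of a fully observed diffusion.

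The main difficulty is that a continuous path winds around small loops all the time, so that it probes the local circulation of the drift. We therefore use a current that cannot be seen locally. If $h$ is a positive harmonic function of a reversible diffusion, adding $2\nabla\log h$ to the drift multiplies the likelihood of a path by a factor that depends only on its endpoints. On a tree, $h$ can be randomized so that this factor has mean exactly one. The response, however, involves $|\nabla\log h|^2$, which does not average out. We let $h$ be multivalued on a rapidly mixing graph without short cycles, and we place that graph at random in $\R^d$. The current can then be detected only by closing a cycle, which takes exponentially long.

Several ingredients are classical. That a Markov process is a mixture of its $h$-transforms goes back to Doob \cite{Doob}; see \cite{Woess} for trees. Lower bounds based on the absence of collisions are standard in the testing of graphs and Markov chains \cite{GR,DDG,WK}. For diffusions and harmonic functions in thickened graphs, see \cite{FW,Grieser}. It is also known that a nonequilibrium system can move against an applied force \cite{ERH}. What is new here is that it can do so while being statistically indistinguishable from a system in equilibrium.

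\paragraph{Outline and Main Contributions}
The paper is organized as follows.
\begin{itemize}
\item In Section~\ref{sec:review}, we define the class of diffusions and state the main result (Theorem~\ref{thm:main}). Together with an elementary upper bound (Proposition~\ref{prop:upper}), it shows that the minimax observation time at a small fixed accuracy is $L^{\Theta(d)}$ when $d$ is large and $L\ge d^C$ (Corollary~\ref{cor:time}).
\item In Section~\ref{sec:construct}, we introduce two weighted graphs and their averaging identity (Lemma~\ref{lem:avg}). We then convert them into diffusions with additive noise and globally Lipschitz drift (Proposition~\ref{prop:drift}).
\item In Section~\ref{sec:response}, we show that the irreversible diffusions have negative response (Proposition~\ref{prop:response}).
\item In Section~\ref{sec:tv}, we show that the two ensembles generate almost the same data (Proposition~\ref{prop:tv}), and we complete the proof of the main result.
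\item In Section~\ref{sec:sum}, we discuss the scope of the result and some open questions.
\end{itemize}
Three technical proofs are deferred to the Appendices.

\section{Preliminaries on linear response and the estimation problem}\label{sec:review}

\subsection{Linear response theory}

Consider the It\^o diffusion
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=b(X_t)\td t+\sqrt2\td W_t,\qquad X_t\in\R^d,
\end{equation}
with generator $\cL=\Delta+b\cdot\nabla$ and semigroup $P_t$. For a probability density $p$, let $\kappa(p)$ be the best constant in the Poincar\'e inequality $\Var_p f\le\kappa(p)\,\E_p|\nabla f|^2$.

\begin{definition}
For $L\ge1$, the class $\cB(d,L)$ consists of the smooth $L$-Lipschitz drifts $b$ for which \eqref{eq:sde} has an invariant probability density $p$ with $\kappa(p)\le1$. The entropy production rate is $\Sigma(b)=\E_p|b-\nabla\log p|^2$. We call $b$ reversible if $b=\nabla\log p$.
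\end{definition}

The process always starts from $p$ unless we say otherwise. We take the observable $A(x)=x_1$ and a constant force in the direction $e_1$. The linear response operator and the steady-state response are
\begin{equation}\label{eq:kA}
k_A(t)=\E_p[\partial_1P_tA],\qquad \chi(b)=\int_0^\infty k_A(t)\td t .
\end{equation}
Since $b\in L^2(p)$, we have $\nabla\log p\in L^2(p)$ \cite{BR}. Integration by parts then gives the form used in \cite{ZHL}, namely $k_A(t)=\E_p[A(X_t)B(X_0)]$ with $B=-\partial_1\log p$. We will only use \eqref{eq:kA}. The following facts are standard.

\begin{lemma}\label{lem:basic}
Let $b$ be smooth and globally Lipschitz, with an invariant density $p$ such that $\kappa=\kappa(p)<\infty$. Then $\Var_p(P_tf)\le e^{-2t/\kappa}\Var_pf$ for $f\in L^2(p)$. For smooth Lipschitz $f$,
\begin{equation}\label{eq:tail}
\int_t^\infty\|\nabla P_sf\|_{L^2(p)}\td s\le 2e^{-t/\kappa}\sqrt{\kappa\Var_pf}.
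\end{equation}
The linear functional $\chi[f]=\int_0^\infty\E_p[\partial_1P_tf]\td t$ satisfies $\chi[\cL u]=-\E_p[\partial_1u]$ for $u\in C_c^\infty$. Finally,
\begin{equation}\label{eq:LR}
\E\big[A(X_t)W^1_t\big]=\sqrt2\int_0^tk_A(s)\td s .
\end{equation}
\end{lemma}

\begin{proof}
For smooth Lipschitz $f$, the function $P_tf$ is smooth and Lipschitz, and It\^o's formula gives
\[
f(X_t)=P_tf(X_0)+\sqrt2\int_0^t\nabla P_{t-s}f(X_s)\cdot\mathrm{d}W_s .
\]
This yields \eqref{eq:LR}, as well as $\Var_pf=\Var_pP_tf+2\int_0^t\|\nabla P_sf\|_{L^2(p)}^2\td s$. The Poincar\'e inequality now gives the decay of the variance, which extends to $L^2(p)$ by density. For \eqref{eq:tail}, apply the Cauchy-Schwarz inequality on consecutive intervals of length $\kappa$. The formula for $\chi[\cL u]$ follows from $\int_0^tP_s\cL u\td s=P_tu-u$ and \eqref{eq:tail}.
\end{proof}

For reversible $b$ we have $k_A(t)=-\frac{\mathrm d}{\mathrm dt}\E_p[A\,P_tA]$, which gives the classical identity
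\begin{equation}\label{eq:FDT}
\chi(b)=\Var_p(x_1).
\end{equation}

\subsection{The cost of estimating the response}

Let $\mathbb P_b^T$ be the law of the stationary path $(X_t)_{0\le t\le T}$. An estimator is any measurable, possibly randomized, function of this path. It may depend on $d$, $L$ and the required accuracy. We begin with the positive result.

\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that the following holds for all $d,L\ge1$ and $0<\epsilon\le\frac12$.
\begin{enumerate}[(i)]
\item If $T\ge C\epsilon^{-2}$, the empirical variance $\hat\chi$ of $X^1$ satisfies $\E|\hat\chi-\chi(b)|\le\epsilon$ for every reversible $b\in\cB(d,L)$.
\item If $T\ge(2dL/\epsilon)^{Cd}$, there is an estimator with $\E|\hat\chi-\chi(b)|\le\epsilon$ for every $b\in\cB(d,L)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Our main result shows that the exponential cost in (ii) is unavoidable.

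\begin{theorem}\label{thm:main}
There are absolute constants $c,C,d_0>0$ with the following property. For every $d\ge d_0$ and $L\ge d^C$, there are finitely supported probability measures $\Pi_0$ and $\Pi_1$ on $\cB(d,L)$ such that:
\begin{enumerate}[(i)]
\item every $b$ in the support of $\Pi_0$ is reversible, and $\chi(b)=\Var_p(x_1)\ge c$;
\item every $b$ in the support of $\Pi_1$ satisfies $\chi(b)\le-\frac17\Var_p(x_1)\le-c$ and $\Sigma(b)\ge c$;
\item for all $T\le L^{cd}$,
\[
\Big\|\int\mathbb P_b^T\,\Pi_0(\mathrm db)-\int\mathbb P_b^T\,\Pi_1(\mathrm db)\Big\|_{TV}\le L^{-cd}.
\]
\end{enumerate}
\end{theorem}

Let $T^*(d,L,\epsilon)$ be the infimum of the times $T$ at which some estimator satisfies $\E|\hat\chi-\chi(b)|\le\epsilon$ for all $b\in\cB(d,L)$.

\begin{corollary}\label{cor:time}
There are absolute constants $c,C,d_0,L_0,\epsilon_0>0$ such that, for $d\ge d_0$ and $0<\epsilon\le\epsilon_0$,
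\[
L^{cd}\le T^*(d,L,\epsilon)\le(L/\epsilon)^{Cd}\quad\text{if }L\ge d^C,\qquad
T^*(d,L,\epsilon)\ge L^{c\min\{d,L^c\}}\quad\text{if }L\ge L_0 .
\]
If $T$ is below either lower bound, then every rule for deciding whether $\chi(b)\ge c$ or $\chi(b)\le-c$ has worst-case error probability at least $0.49$. The same holds for deciding whether $\Sigma(b)=0$ or $\Sigma(b)\ge c$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(iii), the two error probabilities of any test between $\Pi_0$ and $\Pi_1$ sum to at least $1-L^{-cd}$. The sign of $\hat\chi$ is such a test, and a wrong sign costs at least $c$. With Proposition~\ref{prop:upper}, this settles the case $L\ge d^C$. For smaller $L$, apply the theorem in dimension $\lfloor L^{1/C}\rfloor$ and append independent coordinates with drift $-x_i$. This preserves $\chi$, $\Sigma$, the total variation distance, and membership in the class.
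\end{proof}

\begin{remark}
The lower bounds apply to every sampling scheme on $[0,T]$, including the discrete time series of \cite{ZHL}. By \eqref{eq:tail}, they also apply to estimating $k_A$ in $L^1[0,t_0]$ to a small fixed accuracy, where $t_0$ is a large absolute constant. The second bound is already superpolynomial in $d$ when $L$ is a large fixed power of $\log d$.
\end{remark}

\begin{remark}\label{rem:active}
Forced experiments have a dimension-free cost on all of $\cB(d,L)$. Start from $p$ and add $\mathsf f e_1$ to the drift. The Girsanov density is $\exp(\mathsf fW_t^1/\sqrt2-\mathsf f^2t/4)$. If $\mathsf f^2t\le1$, it differs from $1+\mathsf fW^1_t/\sqrt2$ by at most $\mathsf f^2t$ in $L^2$. By \eqref{eq:tail} and \eqref{eq:LR}, the statistic $(X_t^1-X_0^1)/\mathsf f$ has bias at most $\mathsf ft+2e^{-t}$ for $\chi(b)$. Its variance is $O(\mathsf f^{-2})$ by \eqref{eq:fourth}. Averaging independent runs gives accuracy $\epsilon$ in a total time polynomial in $1/\epsilon$ alone.
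\end{remark}

\section{From harmonic functions on graphs to It\^o diffusions}\label{sec:construct}

\subsection{Two graphs with a common cover}

We use the graphs of Lubotzky, Phillips and Sarnak \cite{LPS}. Combined with the prime number theorem in arithmetic progressions, their result gives the following. Fix a prime $\mathsf p\equiv1\pmod4$. For every large $N$ there is a connected bipartite $(\mathsf p+1)$-regular graph with between $N$ and $2N$ vertices, girth at least $\log_{\mathsf p}N$, and second adjacency eigenvalue at most $2\sqrt{\mathsf p}$.

Let $D>6$ be such that $D-1$ is a prime of this form. We define two $D$-regular bipartite graphs, whose vertices we call even and odd. Each carries ratios $\omega(v,w)=1/\omega(w,v)$ on its edges.
\begin{itemize}
\item $G_0$ is the above graph of degree $D$, with $\omega\equiv1$. Its \emph{core} is the whole graph.
\item $G_1$ has as its core the above graph of degree $6$, oriented along an Eulerian circuit. Each core vertex then has three incoming and three outgoing edges. We attach $D-6$ infinite trees to each core vertex so that all degrees equal $D$. We set $\omega=a$ along an oriented core edge and $\omega=1/(D-1)$ along an edge leading away from the core. Here $a>1$ solves
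\begin{equation}\label{eq:a}
3\Big(a+\frac1a\Big)+\frac{D-6}{D-1}=D .
\end{equation}
\end{itemize}
Let $G$ be either graph, let $|v|$ be the distance from $v$ to the core, and put
\[
m(v)=(D-1)^{-2|v|},\qquad \sm=\sum_{v\text{ even}}m(v)=\sum_{v\text{ odd}}m(v).
\]
The vertices with $|v|=j$ have total weight at most $2N(D-1)^{-j}$, so $\sm\asymp N$.

Let $\T$ be the $D$-regular tree, with a fixed edge $o_+o_-$ whose endpoint $o_+$ is even. A parity-preserving covering map $\varphi:\T\to G$ defines positive functions $h=h_\varphi$ and $h^*=h^*_\varphi$ on $\T$ by
\[
h(w)=\omega(\varphi v,\varphi w)\,h(v)\quad\text{for }w\sim v,\qquad h^*(v)=m(\varphi v)/h(v).
\]
They are determined up to the change $(h,h^*)\mapsto(th,h^*/t)$, which affects none of the quantities below. We use them locally on $G$ with the same understanding.

Both functions are harmonic, that is, equal at each vertex to their average over its neighbors. On $G_0$ they are constant. On $G_1$, the ratios of $h^*$ are those of $h$ with the orientation of the core reversed. Harmonicity is then \eqref{eq:a} at a core vertex, and $(D-1)+(D-1)\cdot\frac1{D-1}=D$ elsewhere.

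For $v\in\T$ and $v'\in G$ of equal parity, let $\mu_{v,v'}$ be the law of the random covering map that sends $v$ to $v'$ and is extended outward by independent uniform bijections.

\begin{lemma}\label{lem:avg}
The $\sigma$-finite measure $\mu=\sum_{v'}\mu_{v,v'}$ does not depend on $v$, and
\begin{equation}\label{eq:avg}
\int h^*_\varphi(v)\,h_\varphi(w)\,\mu(\mathrm d\varphi)=\sm\qquad\text{for all }v,w\in\T .
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ and $w$ be adjacent. The measures built from $v$ and from $w$ both give mass $1/D$ to each possible image of the edge $vw$, and both extend the map uniformly from there. They therefore coincide, which proves the first claim.

For general $w$, the image under $\mu_{v,v'}$ of the geodesic from $v$ to $w$ is a uniform non-backtracking path. So the mean of $h_\varphi(w)/h_\varphi(v)$ is the average of a harmonic function over a sphere of $\T$, divided by its value at the center. The spherical averages satisfy $M_1=M_0$ and $DM_k=M_{k-1}+(D-1)M_{k+1}$, so this ratio is one. Multiply by $m(v')$ and sum over $v'$.
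\end{proof}

Parametrize each edge $e$ of $G$ by $\tau\in[0,1]$, starting from its even end. Let $h_e$ and $h_e^*$ be the affine interpolations of $h$ and $h^*$. Put $g_e=h_e'/h_e$, so that $g_e'=-g_e^2$. For a family of functions $F=(F_e)$, define
\[
\langle F\rangle(\tau)=\frac1{D\sm}\sum_eh_e(\tau)h_e^*(\tau)F_e(\tau).
\]
Taking $v,w\in\{o_+,o_-\}$ in \eqref{eq:avg} gives $\sum_eh_e^*(\tau)h_e(\tau')=D\sm$ for all $\tau,\tau'$. Hence
\begin{equation}\label{eq:moments}
\langle1\rangle=1,\qquad\langle g\rangle=0 .
\end{equation}
The response will be governed by $\langle g^2\rangle$. Define $U$ and $\Psi$ on $[0,1]$ by $U(0)=0$ and
\[
U'(\tau)=\tfrac12\tau(1-\tau),\qquad\Psi(\tau)=\tfrac1{12}\tau(1-\tau)(1+\tau-\tau^2).
\]
They satisfy
\begin{equation}\label{eq:UPsi}
U''=\tfrac12-\tau,\qquad 2U'+\Psi''=0,\qquad U'=\Psi=0\ \text{ at }\tau=0,1.
\end{equation}

\begin{lemma}\label{lem:sign}
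For $G_1$, the number $\chi_D=\frac1{12}-\int_0^1\langle g^2\rangle\Psi\td\tau$ depends only on $D$, and $\limsup_{D\to\infty}\chi_D\le-\frac1{72}$.
\end{lemma}

\begin{proof}
Let $N_+$ be the number of even core vertices. Both $\sm$ and the number of edges of each type are proportional to $N_+$, which proves the first claim. As $D\to\infty$, we have $\sm\sim N_+$ and $a\sim D/3$.

Fix $0<\tau<1$ and note that $h_eh_e^*g_e^2=h_e^*(h_e')^2/h_e$. On the $3N_+$ core edges oriented from even to odd, we may take $h_e=1+(a-1)\tau$ and $h_e^*=1-(1-1/a)\tau$. Each of them contributes $(1+o(1))\,a(1-\tau)/\tau$. Each of the other $3N_+$ core edges contributes $(1+o(1))\,a\tau/(1-\tau)$. Each of the $2(D-6)N_+$ edges leaving the core contributes $(1-\frac1{D-1})^2$. Therefore
\[
\liminf_{D\to\infty}\langle g^2\rangle(\tau)\ge\frac{1-\tau}\tau+\frac\tau{1-\tau}+2=\frac1{\tau(1-\tau)} .
\]
Since $\frac1{12}\int_0^1(1+\tau-\tau^2)\td\tau=\frac7{72}$, Fatou's lemma completes the proof.
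\end{proof}

We now fix $D$ so that $\chi_D<-\frac1{75}$. From here on, $c$ and $C$ are positive absolute constants that may change from line to line. Let $d\ge d_0$ be odd, let $\ell\ge d^{100}$, and set
\begin{equation}\label{eq:scales}
\rho=\ell^{1/3},\qquad\eta=e^{-\ell^{1/4}},\qquad\delta=e^{-\ell^{1/8}},\qquad N=\ell^{d/100}.
\end{equation}
When $d_0$ is large, each term of the list $e^{-\rho},\eta,\delta,N^{-1},\ell^{-1}$ is smaller than any fixed power of the next, and $\delta\le e^{-Cd^9}$. We write $o(1)$ for a quantity that tends to zero as $d_0\to\infty$, uniformly in $d$, $\ell$ and the labels introduced below.

\subsection{Thickening the graphs}

We replace each vertex by a junction and each edge by a tube of length $\ell$. Harmonicity must survive up to an exponentially small error, because the path is observed for an exponentially long time.

\subsubsection{Junctions}

Let $\beta$ be the probability density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. It is even, log-concave and bounded by one. For a vector $u$ of any length, write $\beta(u)=\prod_i\beta(u_i)$.

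In $\R\times\R^D$, with coordinates $(s,y)$, consider the \emph{comb} formed by the segments from $(-1,0)$ to $(-1,8e_i)$ and the \emph{teeth} $[-1,\infty)\times\{8e_i\}$, for $i=1,\dots,D$. Let $q_*$ be the convolution of $\beta$ with arc length on the comb. It is invariant under permutations of the coordinates of $y$. For $s\ge0$ it equals $\sum_i\beta(y-8e_i)$, so its support there consists of $D$ disjoint cylinders, which we call \emph{arms}. Put $\Lambda_*=1+\log_+(1/q_*)$.

\begin{lemma}\label{lem:junction}
We have $|\nabla^kq_*|\le C_k\Lambda_*^{2k}q_*$, and the same bound holds if some teeth are cut at $s=2$. Moreover, there are $r\in[0,C\rho]$ and smooth functions $\Phi_1,\dots,\Phi_D$ on $\{q_*>0\}$ with the following properties, where $\bar\ell=\ell+2r$.
\begin{enumerate}[(a)]
\item They sum to one, and permuting the coordinates of $y$ permutes them. For $s\ge\rho$ in the $i$-th arm,
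\[
\Phi_j=\frac1D+\Big(\one_{i=j}-\frac1D\Big)\frac{s+r}{\bar\ell}.
\]
\item For $s\le\rho$ and $k\ge0$, $|\nabla^k(\Phi_j-1/D)|\le C_k(\rho/\ell)\Lambda_*^{2k}$.
\item The function $\dv(q_*\nabla\Phi_j)$ vanishes unless $\rho-1\le s\le\rho$. Its derivatives of order $k\ge0$ are bounded by $C_ke^{-c\rho}q_*^{1/3}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:junction}.

\subsubsection{Labels and tubes}

Write $\R^d=\R\times E_+\times E_-$, where $E_\pm=\R^D\times\R^n$ and $d=1+2D+2n$. Let $n_1=\lfloor\ell^{1/4}\rfloor$. By the pigeonhole principle, as in \cite{Behrend}, some sphere centered at the origin contains a set $\Xi\subset\{8,16,\dots,8n_1\}^n$ with $|\Xi|\ge n_1^{n-2}/n\ge\ell^{d/10}$.

A \emph{label} $\xi_v$ of a vertex $v$ consists of a position $z_v\in\Xi$ and a numbering $j_v$ of its edges by $1,\dots,D$. We choose all labels independently and uniformly. The \emph{port} of an edge $e$ at $v$ is the vector $P_{v,e}=(8e_{j_v(e)},z_v)$, placed in $E_+$ if $v$ is even and in $E_-$ if $v$ is odd.

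Let $e=vw$ with $v$ even, and put $\Delta_e=P_{w,e}-P_{v,e}$. The length $|\Delta_e|$ is the same for all edges and labels, and it is at most $\ell^{1/3}$. Fix a smooth nondecreasing function $\lambda$ on $[0,1]$ that vanishes on $[0,\frac14]$ and satisfies $\lambda(1-\tau)=1-\lambda(\tau)$. The axis of the tube is the curve
\[
\gamma_e(s)=\alpha(s)e_1+P_{v,e}+\lambda(s/\ell)\Delta_e,\qquad0\le s\le\ell,
\]
where $\alpha$ is the increasing function with $\alpha(0)=0$ and $|\gamma_e'|=1$. Let $O_e(s)$ be the rotation in the plane of $e_1$ and $\Delta_e$ that takes $e_1$ to $\gamma_e'(s)$. Its angle $\vartheta$ satisfies $|\vartheta^{(k)}|\le C_k\ell^{-2/3-k}$, and $|\alpha(s)-s|\le1$. The tube is parametrized by
\[
x=\gamma_e(s)+O_e(s)u,\qquad u\in(-1,1)^{d-1}\subset E_+\times E_- .
\]
The Euclidean metric becomes $\sj^2\mathrm ds^2+|\mathrm du|^2$, where $\sj=1-\vartheta'(s)\,u\cdot\Delta_e/|\Delta_e|=1+O(1/\ell)$. On the tube we use the weight $q=\sj\,\beta(u)$. With $\cL_0f=q^{-1}\dv(q\nabla f)$, this choice gives exactly
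\begin{equation}\label{eq:tube}
\cL_0f(s)=\sj^{-2}f''(s),\qquad q\td x=\sj^2\beta(u)\td s\td u .
\end{equation}
In particular, affine functions of $s$ are harmonic despite the bending. Also, $\int\sj^2\beta\td u$ does not depend on the labels, since $\beta$ is centered and isotropic.

Write $x=(x_1,(y,z),x_-)$. The junction of an even vertex $v$ is the part of $\{x_1\le0\}$ on which
\begin{equation}\label{eq:qj}
q(x)=q_*(x_1,y)\,\beta(z-z_v)\,\beta(x_-)
\end{equation}
is positive. For $0\le x_1\le\ell/4$, this formula agrees with the weight of the $D$ tubes at $v$. For an odd vertex, we exchange $E_+$ and $E_-$ and replace $x_1$ by $\alpha(\ell)-x_1$.

Gluing junctions and tubes according to $G$ gives a flat manifold $M(G,\xi)$, with a weight $q$ and a local isometry $\iota:M(G,\xi)\to\R^d$. The same construction applies to a labeled tree $\T$. The \emph{cell} $C_v$ is the junction of $v$ together with the adjacent halves of its tubes; the middle sections are assigned to the even ends. Within $C_v$, let $s$ be measured from $v$. The part of $C_v$ with $s\le\rho$ is the \emph{hub} of $v$. All cells have the same mass $\fc=\int_{C_v}q=(1+o(1))D\ell/2$.

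\subsubsection{Extension of the harmonic functions}

The functions $\Phi_j$ are defined on the hub through the variables $(s,y)$, and on the rest of the cell by the formula in Lemma~\ref{lem:junction}(a). They are at least $1/(2D)$ on the cell. If $w_j$ is the neighbor of $v$ along its $j$-th edge, set
\begin{equation}\label{eq:H}
H=\sum_j\Phi_j\,h(w_j),\qquad H^*=\sum_j\Phi_j\,h^*(w_j)\qquad\text{on }C_v .
\end{equation}
Since $h$ and $h^*$ are harmonic, outside the hubs we have
\begin{equation}\label{eq:Hedge}
H=h_e(\tau),\qquad H^*=h_e^*(\tau),\qquad\tau=(s+r)/\bar\ell,
\end{equation}
with $s$ now measured from the even end. Hence $H$ and $H^*$ are smooth on the thickened tree, and $\cL_0H=\cL_0H^*=0$ outside the hubs. The quantities $HH^*$, $\nabla\log H$ and $\nabla\log H^*$ descend to $M(G,\xi)$, and $HH^*\asymp m(v)$ on $C_v$.

By symmetry, $\int_{C_v}q\Phi_i\Phi_j=c_1+c_2\one_{i=j}$, with the same $c_1,c_2$ for all cells and $D^2c_1+Dc_2=\fc$. Therefore
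\begin{equation}\label{eq:mass}
\sum_{v\in G}\int_{C_v}qHH^*=\sum_{v\in G}\Big(D^2c_1m(v)+c_2\sum_{w\sim v}m(w)\Big)=2\sm\fc .
\end{equation}

\subsection{A globally Lipschitz drift}

Let $R$ be the least integer with $(D-1)^R\ge N$. We keep only the vertex set $V=\{|v|\le R\}$ and the edges within it, so that $|V|\le CN^2$. At a \emph{leaf}, where $|v|=R$, we cut the $D-1$ unused teeth at $s=2$ and keep the formulas \eqref{eq:qj} and \eqref{eq:H}. Nothing changes for $G_0$.

Call $\xi$ \emph{admissible} if the positions $z_v$, $v\in V$, are distinct. This fails with probability at most $|V|^2/|\Xi|\le1/N$.

For admissible labels, $\iota$ embeds the truncated manifold as an open set $\Omega\subset\R^d$. Indeed, the junctions are disjoint and lie outside the slab $0<x_1<\alpha(\ell)$ that contains the open tubes. Since $|O_eu-u|=o(1)$, two tube points can coincide only if their parameters $s$ differ by $o(1)$ and their axes come within $2+o(1)$ in the maximum norm. For distinct edges $e=vw$ and $e'=v'w'$,
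\[
\gamma_e(s)-\gamma_{e'}(s)=(1-\lambda)(P_{v,e}-P_{v',e'})+\lambda(P_{w,e}-P_{w',e'}).
\]
The two differences lie in different coordinate blocks and have maximum norm at least $8$. So the axes stay at least $4$ apart. Within one tube, $s$ is determined by $(x-\gamma_e(s))\cdot\gamma_e'(s)=0$, and the left side has derivative $-1+o(1)$ on the relevant interval.

On $\Omega$, define
\begin{equation}\label{eq:ideal}
p^\circ=\frac{qHH^*}Z,\qquad J^\circ=\frac{q\,(H^*\nabla H-H\nabla H^*)}Z,\qquad b^\circ=\frac{\nabla p^\circ+J^\circ}{p^\circ}=2\nabla\log(\sqrt q\,H),
\end{equation}
where $Z$ normalizes $p^\circ$. By \eqref{eq:mass} and the choice of $R$,
\begin{equation}\label{eq:Z}
Z=2\sm\fc\,(1+O(1/N)),\qquad\ell^{-d}\le m(v)/Z\le1\quad\text{for }v\in V.
\end{equation}
Put $\Lambda=1+\log_+(1/q)$. Lemma~\ref{lem:junction} and the product form of $q$ give
\begin{equation}\label{eq:derivs}
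\frac{|\nabla^kq|}q+\frac{|\nabla^kp^\circ|+|\nabla^{k-1}J^\circ|}{p^\circ}\le C(d\Lambda^2)^k,\qquad k=1,2 .
\end{equation}
Each higher derivative is likewise bounded by a multiple of $q$ times a power of $\Lambda$. So $q$, $p^\circ$ and $J^\circ$ extend smoothly by zero to $\R^d$.

Two defects remain: $J^\circ$ is not exactly divergence-free, and $b^\circ$ is singular at $\partial\Omega$. For the first, note that
\[
Z\dv J^\circ=H^*\dv(q\nabla H)-H\dv(q\nabla H^*).
\]
This vanishes outside the hubs of the core, because $H^*/H$ is constant on each cell off the core. In the hub of an even core vertex, $\dv J^\circ=f_v(s,y)\beta(z-z_v)\beta(x_-)$, and similarly for an odd one. The function $f_v$ is smooth and supported in $[\rho-1,\rho]\times[-1,9]^D$, with $\|f_v\|_{C^1}\le Ce^{-c\rho}$. Its integral is the flux out of the hub, which is
\[
\frac1{Z\bar\ell}\sum_{w\sim v}\big(h^*(v)h(w)-h(v)h^*(w)\big)=0 .
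\]
Integrating in one variable at a time, as in the Poincar\'e lemma with compact supports, we can write $f_v=\dv K_v$. Here $K_v$ is smooth and compactly supported in $(\rho-2,\rho+1)\times(-2,10)^D$, with $\|K_v\|_{C^1}\le Ce^{-c\rho}$; we take $K_v=0$ if $f_v=0$. Let $K$ be the sum of the fields $K_v$, each multiplied by its factors $\beta$. Their supports are disjoint, so
\[
\dv(J^\circ-K)=0,\qquad|K|+|\nabla K|\le\eta^2 .
\]

For the second defect, let $\tilde p$ be the convolution of $p^\circ$ with the Gaussian law $\mathcal N(0,\sigma^2I)$, where $\sigma=d^{-4}$. Our density and drift are
\begin{equation}\label{eq:final}
p=\frac{p^\circ+\eta\tilde p}{1+\eta},\qquad b=\nabla\log p+\frac{J^\circ-K}{p^\circ+\eta\tilde p}.
\end{equation}
For $G_0$ we have $J^\circ=K=0$, so $b$ is reversible. Let $\cG$ be the open set obtained from $\{q>\delta\}$ by removing the closures of the leaf cells.

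\begin{proposition}\label{prop:drift}
For either graph and all admissible labels, the following hold.
\begin{enumerate}[(i)]
\item The drift $b$ is smooth and $\ell^C$-Lipschitz, and $p$ is its invariant density.
\item On $\cG$, $|b-b^\circ|\le\delta$ and $|\cL_0H|\le\delta H$.
\item There is $\theta\in C_c^\infty(\cG)$ with $0\le\theta\le1$, $|\nabla\theta|+|\cL\theta|\le\ell^C$, and $p(\theta<1)\le C/N$.
\item $\kappa(p)\le C\ell^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The compact set $\mathcal K=\overline\Omega\cup\operatorname{supp}K$ lies in the ball of radius $2\ell$. Outside it, $b=\nabla\log\tilde p$. The Hessian of $\log\tilde p$ is $-\sigma^{-2}I$ plus $\sigma^{-4}$ times the covariance of a measure on $\overline\Omega$, so it is bounded by $\ell^C$.

A ball of radius $C\sqrt d$ about any point of $\mathcal K$ has $p^\circ$-mass at least $c\ell^{-d}$. Hence $\tilde p\ge c\ell^{-d}e^{-Cd^9}$ and $p\ge\eta^2$ on $\mathcal K$. On this set we also have $|\nabla^k\tilde p|\le\ell^C\tilde p$ for $k=1,2$, by differentiating the Gaussian. Next, $|\nabla^kp^\circ|+|\nabla^{k-1}J^\circ|\le\ell^Cp$. Where $\Lambda\le\ell$ this is \eqref{eq:derivs}, and elsewhere the left side is at most $Cd^2\Lambda^4e^{-\Lambda}\le\eta^2$. Differentiating \eqref{eq:final} now gives $|\nabla b|\le\ell^C$.

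Finally, $\dv(\nabla p-bp)=0$. Since $b$ is globally Lipschitz, the martingale problem is well posed. A probability solution of the stationary Fokker-Planck equation is then invariant \cite[Theorem 4.9.17]{EK}.

(ii) On $\cG$ we have $p^\circ\ge\delta^2$, $|b^\circ|\le\ell^C$ and $\tilde p\le\sup p^\circ\le C$. Thus
\[
|b-b^\circ|=\frac{|\eta\nabla\tilde p-K-\eta\tilde p\,b^\circ|}{p^\circ+\eta\tilde p}\le\ell^C\eta\delta^{-2}\le\delta .
\]
By Lemma~\ref{lem:junction}(c), $|\cL_0H|/H\le Ce^{-c\rho}/\delta\le\delta$.

(iii) Take $\theta=\Theta(q/\delta)\theta_1$, where $\Theta$ is a fixed smooth function that rises from $0$ to $1$ on $[2,3]$. On each tube leading to a leaf, $\theta_1$ is a fixed smooth function of $s/\ell$ that falls from one to zero before the midpoint. It is zero on the leaf cells and one elsewhere. The derivative bounds follow from \eqref{eq:derivs} and (ii). The cells with $|v|\ge R-1$ have $p^\circ$-mass at most $C/N$. Each cell has volume at most $C2^d\ell$, so $p^\circ(q<3\delta)\le C2^d\delta\le1/N$.

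Part (iv) is proved in Appendix~\ref{app:poincare}.
\end{proof}

\section{Linear response of the two ensembles}\label{sec:response}

We compute the response by solving the Poisson equation approximately and applying Lemma~\ref{lem:basic}.

\begin{proposition}\label{prop:response}
For either graph and all admissible labels, $\Var_p(x_1)=(\frac1{12}+o(1))\ell^2$. For $G_1$ and large $d_0$, we have $\chi(b)\le-\ell^2/80$ and $\Sigma(b)\ge c\ell^{-2}$.
\end{proposition}

\begin{proof}
The hubs have total $p$-mass $O(\rho/\ell)$. Let $\Omega'$ be their complement in $\Omega$. For a uniformly bounded family $(F_e)$, equations \eqref{eq:tube}, \eqref{eq:Hedge} and \eqref{eq:Z} give
\begin{equation}\label{eq:graphint}
\int_{\Omega'}F_e(\tau)\,p\td x=\int_0^1\langle F\rangle\td\tau+o(1).
\end{equation}
On $\Omega'$ we have $x_1=\bar\ell\tau+O(\rho)$. Since $\langle1\rangle=1$ and $\int x_1^2\tilde p\le C\ell^2$, the formula for the variance follows.

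Now take $G_1$ and fix a small $\epsilon>0$. By the boundary conditions in \eqref{eq:UPsi}, there are smooth functions $U_\epsilon,\Psi_\epsilon$ within $\epsilon$ of $U,\Psi$ in the Sobolev norm $W^{2,2}(0,1)$ with the following properties. Near each endpoint, $U_\epsilon$ is constant and $\Psi_\epsilon$ is affine, and $\Psi_\epsilon(0)=\Psi_\epsilon(1)=0$. Define
\[
u=\begin{cases}
\bar\ell^3\big(U_\epsilon(\tau)+g_e(\tau)\Psi_\epsilon(\tau)\big)&\text{on }\Omega',\\[2pt]
\bar\ell^3\big(U_\epsilon(i)+\Psi_\epsilon'(i)\,(1-h(v)/H)\big)&\text{on the hub of }v,
\end{cases}
\]
where $i=0$ for even $v$ and $i=1$ for odd $v$. Since $(\tau-i)g_e=1-h(v)/h_e$ and $\rho/\ell=o(1)$, the two formulas agree on a neighborhood in $\Omega'$ of the boundary of the hub. Thus $u$ is smooth.

The operator $\cL^\circ=\Delta+b^\circ\cdot\nabla$ satisfies $H\cL^\circ f=\cL_0(Hf)-f\cL_0H$. By Proposition~\ref{prop:drift}(ii), $\cL^\circ u=o(1)$ on the part of $\cG$ inside the hubs. On $\Omega'$, \eqref{eq:tube} gives
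\[
\cL^\circ u=\bar\ell\,\sj^{-2}\big(U_\epsilon''+g_e\,(2U_\epsilon'+\Psi_\epsilon'')\big).
\]
On $\cG$, the functions $u$, $\nabla u$ and $\cL u$ are bounded by $\ell^C$. By Proposition~\ref{prop:drift}(ii) and (iii), replacing $\one_{\cG}\cL^\circ u$ by $\cL(\theta u)$ therefore changes it by $o(1)$ in $L^2(p)$. Since $|g_e|\le C$, equations \eqref{eq:UPsi} and \eqref{eq:graphint} show that
\[
f:=\cL(\theta u)+x_1-\bar\ell/2\qquad\text{satisfies}\qquad\|f\|_{L^2(p)}\le(C\epsilon+o(1))\ell .
\]
Lemma~\ref{lem:basic} and the bound $\kappa(p)\le C\ell^2$ now give
\begin{equation}\label{eq:approx}
\big|\chi(b)-\E_p[\partial_1(\theta u)]\big|=|\chi[f]|\le(C\epsilon+o(1))\ell^2 .
\end{equation}

On the hubs, $|\nabla u|\le C_\epsilon\ell^2\rho\Lambda_*^2$ by Lemma~\ref{lem:junction}(b). Their contribution to $\E_p[\partial_1(\theta u)]$ is thus at most $C_\epsilon\ell\rho^2=o(\ell^2)$. On $\Omega'$ we have $\partial_1s=1+o(1)$, so
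\[
\partial_1u=(1+o(1))\,\ell^2\big(U_\epsilon'+g_e\Psi_\epsilon'-g_e^2\Psi_\epsilon\big).
\]
The middle term averages to zero by \eqref{eq:moments}, and $\int_0^1U'=\frac1{12}$. From \eqref{eq:graphint} and \eqref{eq:approx} we obtain $|\ell^{-2}\chi(b)-\chi_D|\le C\epsilon+o(1)$. Since $\chi_D<-\frac1{75}$, the bound on $\chi(b)$ follows by fixing $\epsilon$ small and then $d_0$ large.

Finally, on the core tubes outside the hubs,
\[
\frac{|J^\circ|}{p^\circ}=\frac{a-1/a}{\sj\,\bar\ell\,HH^*}\ge\frac c\ell .
\]
The intersection of this region with $\cG$ has $p$-mass at least $c$. There $p^\circ\ge\delta^2$, so $K$ and $\eta\tilde p$ are negligible in \eqref{eq:final}. This proves the bound on $\Sigma(b)$.
\end{proof}

\section{Indistinguishability of the unperturbed trajectories}\label{sec:tv}

We first show that the path is unlikely to close a cycle of the graph. On the remaining paths, we then bound both averaged laws by one measure that does not depend on the graph.

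Fix admissible labels $\xi$ and a covering map $\varphi$. Pulling back the labels gives a covering $M(\T,\xi\circ\varphi)\to M(G,\xi)$, so a path in $\cG$ can be lifted. Let $S\subset\T$ be the finite set of vertices whose cells the lift visits, and let $S^+$ consist of $S$ and its neighbors. Call the path \emph{tree-like} if it stays in $\cG$ and $\varphi$ is injective on $S^+$. This property does not depend on $\varphi$ or on the lift.

\begin{lemma}\label{lem:treelike}
For either graph and all admissible labels, the stationary path on $[0,T]$ is tree-like except with probability at most $C(1+T)^2N^{-c}$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $1-\theta$, stopped on leaving $\cG$. By stationarity, the probability of leaving $\cG$ by time $T$ is at most
\[
\E_p[1-\theta]+T\,\E_p|\cL\theta|\le C(1+T\ell^C)/N .
\]

Let $\mathsf g$ be the girth of $G$. Let $I$ be a large integer constant, chosen below, and set $k=\lfloor\mathsf g/(I+4)\rfloor$. For $v\in\T$, let $f_v$ equal $e^{\operatorname{dist}(v,w)}$ on the junction of each $w\in\T$, and interpolate along the tubes using $\lambda(s/\ell)$. This function is constant on each hub. By \eqref{eq:tube}, \eqref{eq:Hedge} and Proposition~\ref{prop:drift}(ii), $\cL f_v\le C_1\ell^{-2}f_v$ over $\cG$. Hence $e^{-C_1t/\ell^2}f_v$, evaluated along the lift and stopped on leaving $\cG$, is a supermartingale.

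Divide time into windows of length $t_1=k\ell^2/(2C_1)\ge1$. We have $f_v\le e$ on $C_v$, and $f_v\ge e^k$ on the cells at distance greater than $k$ from $v$. So, in a given window, the probability that the lift moves more than $k$ cells from its starting cell without leaving $\cG$ is at most $e^{1-k/2}$.

Suppose that none of these events occurs and that $\varphi$ is not injective on $S^+$. Then there are two times at which the lifted cells are at distance at least $\mathsf g-2$, while their images are at distance at most $2$. If these times lie in windows $i\le j$, then $(j-i+2)k\ge\mathsf g-2$, so $j-i\ge I$. Moreover, the cells of $X_{it_1}$ and $X_{jt_1}$ are at distance at most $2k+2$ in $G$.

Let $N_v$ be the union of the cells within distance $2k+2$ of $v\in V$. By Lemma~\ref{lem:basic} and the Cauchy-Schwarz inequality, the last event has, for given $i$ and $j$, probability at most
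\[
\sum_{v\in V}\Big(p(C_v)p(N_v)+e^{-It_1/\kappa(p)}\sqrt{p(C_v)p(N_v)}\Big)\le D^{2k+3}\Big(\frac CN+e^{-cIk}\Big).
\]
Counting the vertices in a ball of the core gives $2N\ge5^{\mathsf g/2-1}$, so $1/N\le Ce^{-Ik/2}$. For a large constant $I$, the probability is therefore at most $Ce^{-k}$. Since $k\ge c\log N$, a union bound over windows and pairs of windows finishes the proof.
\end{proof}

For $i=0,1$, let $\overline{\mathbb P}_i$ be the average of $\mathbb P_b^T$ over the labels of $G_i$, conditioned to be admissible.

\begin{proposition}\label{prop:tv}
For $T\le N$, $\|\overline{\mathbb P}_0-\overline{\mathbb P}_1\|_{TV}\le C(1+T)^2N^{-c}$.
\end{proposition}

\begin{proof}
On any of our flat manifolds, let $\mathbb W$ be the following measure on paths over $[0,T]$. The starting point is distributed according to volume, the path moves as $\sqrt2$ times a Brownian motion, and paths that leave the manifold are discarded. Put
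\[
\mathcal D(X)=\sqrt{q(X_0)q(X_T)}\,\exp\Big(-\int_0^T\frac{\Delta\sqrt q}{\sqrt q}(X_t)\td t\Big).
\]
Let $\zeta$ denote independent uniform labels on $\T$. For a nonnegative functional $F$ of paths in $\R^d$, define
\[
Q(F)=\frac1{2\fc}\,\E_\zeta\int F(\iota X)\,\mathcal D(X)\,\one\{X_0\in C_{o_+}\cup C_{o_-}\}\,\mathbb W(\mathrm dX),
\]
where the integral is over paths in $M(\T,\zeta)$. By It\^o's formula, $\mathcal D/q(X_0)$ is a nonnegative local martingale in $T$ up to the exit time, and it starts at one. Hence $Q(1)\le1$. The measure $Q$ makes no reference to $G_0$ or $G_1$.

Fix one of the graphs and admissible labels $\xi$. Let $\mathbb P'_\xi$ be the law of the diffusion that starts from $p^\circ$ and has drift $b^\circ$ on $\cG$ and $b$ elsewhere. Girsanov's theorem, Pinsker's inequality and Proposition~\ref{prop:drift}(ii) give
\begin{equation}\label{eq:pinsker}
\|\mathbb P_b^T-\mathbb P_\xi'\|_{TV}\le\eta+\delta\sqrt T .
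\end{equation}
On paths that stay in $\cG$, the density of $\mathbb P'_\xi$ with respect to $\mathbb W$ is $p^\circ(X_0)\exp(\frac12\int b^\circ\cdot\mathrm dX-\frac14\int|b^\circ|^2\td t)$. Apply It\^o's formula to $\log(\sqrt qH)$ along the lift, and use
\[
\frac{\Delta(\sqrt qH)}{\sqrt qH}=\frac{\Delta\sqrt q}{\sqrt q}+\frac{\cL_0H}H .
\]
The density becomes
\begin{equation}\label{eq:density}
\frac{H^*(X_0)H(X_T)}Z\,\mathcal D(X)\exp\Big(-\int_0^T\frac{\cL_0H}H(X_t)\td t\Big)\le\frac{e^{\delta T}}Z\,H^*(X_0)H(X_T)\,\mathcal D(X).
\end{equation}

For $w\in\T$ and $x\in C_v$, let $\Phi_w(x)=\Phi_j(x)$ if $w$ is the $j$-th neighbor of $v$, and let $\Phi_w(x)=0$ if $w$ is not a neighbor of $v$. Then $\Phi_w\ge0$, $\sum_w\Phi_w=1$ and $H=\sum_w\Phi_wh(w)$, and likewise for $H^*$. For $o\in\{o_+,o_-\}$ and a finite subtree $S$ containing $o$, define
\[
\mathcal I_{o,S,w,w'}(\zeta)=\int F(\iota X)\,\mathcal D(X)\,\Phi_w(X_0)\Phi_{w'}(X_T)\,\mathbb W(\mathrm dX).
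\]
This integral is over the paths in $M(\T,\zeta)$ that start in $C_o$ and visit exactly the cells of $S$. It depends only on the labels in $S^+$.

Let $v\in G$ have the parity of $o$, and let $\varphi$ be any covering map with $\varphi(o)=v$. Lifting preserves $\mathbb W$ and $\mathcal D$, so \eqref{eq:density} gives
\[
\mathbb P'_\xi(F;\ \text{tree-like},\ X_0\in C_v)\le\frac{e^{\delta T}}Z\sum_{S:\ \varphi|_{S^+}\text{ injective}}\ \sum_{w,w'}h_\varphi^*(w)h_\varphi(w')\,\mathcal I_{o,S,w,w'}(\xi\circ\varphi).
\]
The sum on the right is defined and nonnegative for all labels, admissible or not. By \eqref{eq:Z}, the prefactor is at most $(1+C/N)/(2\sm\fc)$.

Now take the expectation over unconditioned labels $\xi$. When $\varphi$ is injective on $S^+$, the labels $\xi\circ\varphi$ on $S^+$ are independent and uniform. The mean of $\mathcal I_{o,S,w,w'}(\xi\circ\varphi)$ is then $\E_\zeta\,\mathcal I_{o,S,w,w'}(\zeta)$, which does not depend on $\varphi$. After this substitution, we may drop the injectivity restriction. We then average over $\varphi$ with law $\mu_{o,v}$ and sum over $v$ and $o$. By Lemma~\ref{lem:avg}, each factor $h^*_\varphi(w)h_\varphi(w')$ is replaced by $\sm$. Consequently,
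\[
\E_\xi\big[\one_{\text{admissible}}\,\mathbb P'_\xi(F;\ \text{tree-like})\big]\le\frac{1+C/N}{2\fc}\sum_{o,S,w,w'}\E_\zeta\,\mathcal I_{o,S,w,w'}(\zeta)=\Big(1+\frac CN\Big)Q(F).
\]

Combine this with \eqref{eq:pinsker}, Lemma~\ref{lem:treelike}, and the bound $1/N$ on inadmissible labels. For $0\le F\le1$ and $i=0,1$, we get $\overline{\mathbb P}_i(F)\le Q(F)+\epsilon_T$, where $\epsilon_T=C(1+T)^2N^{-c}$. Therefore $\overline{\mathbb P}_1(F)+\overline{\mathbb P}_0(1-F)\le1+2\epsilon_T$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $d$ is odd, since otherwise we append one independent coordinate with drift $-x_d$. Let $\kappa_0=C\ell^2$ be the common bound in Proposition~\ref{prop:drift}(iv), and replace $X_t$ by $\kappa_0^{-1/2}X_{\kappa_0t}$. The new process solves \eqref{eq:sde} with drift $\sqrt{\kappa_0}\,b(\sqrt{\kappa_0}\,x)$. Its Poincar\'e constant is at most one, and its Lipschitz constant is at most $\ell^{C_2}$ for an absolute constant $C_2$. The response and the variance are divided by $\kappa_0$, and the entropy production is multiplied by $\kappa_0$.

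Given $L\ge d^{100C_2}$, take $\ell=L^{1/C_2}$. Let $\Pi_i$ be the law of the rescaled drift built from $G_i$ with uniform admissible labels. It has finite support, because only the labels in $V$ matter. Parts (i) and (ii) follow from \eqref{eq:FDT} and Proposition~\ref{prop:response}, since $\frac1{80}>\frac17\cdot\frac1{12}$. Part (iii) is Proposition~\ref{prop:tv} at time $\kappa_0T$, because $N=L^{d/(100C_2)}$.
\end{proof}

\section{Summary and discussion}\label{sec:sum}

We have compared three ways of determining the linear response of a diffusion in $\cB(d,L)$ to a small fixed accuracy. With forced experiments, or with prior knowledge of detailed balance, the required time is independent of $d$ and $L$. With an unperturbed trajectory alone, the worst-case time is $L^{\Theta(d)}$ for large $d$ and $L\ge d^C$. On this class, an exponential cost such as the one met in \cite{ZHL} cannot be removed by a different basis, by a learned score, or by any other estimator.

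The result also bears on relations between violations of the FDT and dissipation \cite{CDK,HaS,Gu}. Such relations can justify the equilibrium formula when the entropy production is known to be small. Theorem~\ref{thm:main} shows that checking this premise from the trajectory can itself take exponential time, and that the equilibrium formula can meanwhile have the wrong sign.

The result has several limitations. It is a worst-case statement, its constants are far from optimal, and we have not determined the dependence on the accuracy $\epsilon$. For fixed $L$, our lower bound does not grow with $d$. Finally, our drifts have exponentially long descriptions and no spatial locality, so there is no conflict with the success of learned scores on structured models \cite{GDBS,GFS}. A general guarantee for such methods must use some structure beyond Lipschitz regularity and rapid mixing. It would be interesting to identify the weakest such structure, and to know whether a computational version of the lower bound holds for drifts given by small neural networks.

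\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

If $f$ is $1$-Lipschitz and $\E_pf=0$, the Poincar\'e inequality applied to $f$ and $f^2$ gives
\begin{equation}\label{eq:fourth}
\E_pf^2\le1,\qquad\E_pf^4\le5 .
\end{equation}
By Lemma~\ref{lem:basic}, the time averages of $x_1-\E_px_1$ and of its square have variance at most $C/T$. Together with \eqref{eq:FDT}, this proves (i).

For (ii), we use the likelihood ratio formula \eqref{eq:LR}, as in \cite{Glynn}, with an estimated drift. Let $t_0=\log(8/\epsilon)$. Discarding a final piece of the path, assume $T=nt_0$ with $n$ an integer. Put $Y_j=X^1_{jt_0}-X^1_{(j-1)t_0}$. Given an estimate $\hat b$ of the component $b_1$, define
\[
\hat\chi=\frac1{2n}\sum_{j=1}^nY_j\Big(Y_j-\int_{(j-1)t_0}^{jt_0}\hat b(X_t)\td t\Big).
\]
If $\hat b=b_1$, the bracket is $\sqrt2$ times an increment of $W^1$. The mean of $\hat\chi$ is then $\int_0^{t_0}k_A$, which is within $\epsilon/4$ of $\chi(b)$. Each summand has variance at most $Ct_0$ by \eqref{eq:fourth}. By the Markov property and Lemma~\ref{lem:basic}, the correlation of summands $i<j$ is at most $e^{-(j-i-1)t_0}$. So the variance of $\hat\chi$ is at most $Ct_0/n$.

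By the Cauchy-Schwarz inequality, using $\hat b$ in place of $b_1$ changes $\hat\chi$ in $L^1$ by at most $Ct_0\sqrt{\mathcal R}$, where
\[
\mathcal R=\E\,\frac1T\int_0^T(\hat b-b_1)^2(X_t)\td t .
\]
This step requires no independence between $\hat b$ and the path.

Partition $\R^d$ into cubes $Q$ of diameter $1/k$, where $k\ge1$, and let $T_Q$ be the time spent in $Q$. On $Q$, set
\[
\hat b=\frac1{\max\{T_Q,k\}}\int_0^T\one_Q(X_t)\td X^1_t .
\]
Let $\bar b_Q$ be the time average of $b_1$ over the visits to $Q$. Put $M_Q=\int_0^T\one_Q(X_t)\td W_t^1$ and $w_Q=T_Q/\max\{T_Q,k\}$. On a cube with $T_Q>0$,
\[
\hat b-b_1=w_Q(\bar b_Q-b_1)+\frac{\sqrt2M_Q}{\max\{T_Q,k\}}-(1-w_Q)b_1 .
\]
The first term is at most $L/k$ in absolute value. The second contributes at most $C/k$ to $\mathcal R$, because $\sum_Q\E M_Q^2=T$.

The third term vanishes unless $T_Q<k$. Stationarity gives $\E_pb_1=0$, so $\E_pb_1^4\le5L^4$. The ball of radius $k$ about the mean of $p$ meets at most $(4k^2\sqrt d)^d$ cubes, and its complement has mass at most $d/k^2$. This bounds the expected fraction of time spent in cubes with $T_Q<k$, and the Cauchy-Schwarz inequality gives
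\[
\mathcal R\le C\bigg[\frac{L^2}{k^2}+\frac1k+L^2\Big(\frac d{k^2}+\frac{k\,(4k^2\sqrt d)^d}T\Big)^{1/2}\bigg].
\]
Take $k$ to be a large fixed power of $2dL/\epsilon$, and then $T\ge(2dL/\epsilon)^{Cd}$. \qed

\section{Proof of Lemma~\ref{lem:junction}}\label{app:junction}

In this appendix the dimension is $D+1$, which is fixed. Direct differentiation gives $|\nabla^k\beta|\le C_k\beta\log^{2k}(3/\beta)$, and the right side is at most $C_k\sqrt\beta$. In the convolution defining $\nabla^kq_*(x)$, use the first bound where $\beta\ge\min\{1,q_*(x)\}^2$ and the second elsewhere. The comb has bounded length in each unit cube, so $|\nabla^kq_*|\le C_k\Lambda_*^{2k}q_*$. The argument applies equally to a cut comb.

It follows that $q_*$ changes by at most a bounded factor on the ball $B_x$ of radius $c\Lambda_*(x)^{-2}$ about $x$. After rescaling $B_x$ to unit size, the equation $\dv(q_*\nabla\phi)=0$ has uniformly smooth coefficients. Interior elliptic estimates \cite{GT} give, for any solution on $B_x$,
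\begin{equation}\label{eq:interior}
|\nabla^k\phi(x)|\le C_k\Lambda_*(x)^{2k}\Big(\frac1{|B_x|}\int_{B_x}\phi^2\Big)^{1/2}.
\end{equation}

Let $\phi_j$ minimize $\cE(\phi)=\int q_*|\nabla\phi|^2$ among the functions in $W^{1,2}_{\mathrm{loc}}(\{q_*>0\})$ that equal $\one_{i=j}$ on the part $s\ge2\rho$ of the $i$-th arm. By truncation and weak compactness, there is a minimizer with values in $[0,1]$. It is unique because the domain is connected. It solves the equation for $s<2\rho$, and it depends linearly on the boundary values. Hence $\sum_j\phi_j=1$, and permuting the coordinates of $y$ permutes the $\phi_j$. By \eqref{eq:interior}, $|\nabla^k\phi_j|\le C_k\Lambda_*^{2k}$ for $s\le2\rho-1$. Bounds of this form hold locally uniformly for $s<2\rho$, and they justify the integrations by parts below.

In the $i$-th arm, let $\bar\phi_j(s)$ be the average of $\phi_j$ over the cross-section, with weight $\beta(y-8e_i)$. Averaging the equation shows that $\bar\phi_j$ is affine on $(0,2\rho)$. Since the energy is finite, $\bar\phi_j(2\rho)=\one_{i=j}$. By symmetry and $\sum_j\phi_j=1$, its slope is $\varsigma(\one_{i=j}-1/D)$ for a single number $\varsigma$.

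To estimate $\varsigma$, let $\phi_j^0$ be the competitor that equals $1/D$ for $s\le0$ and is affine in $s$ on $[0,2\rho]$ in each arm. The Euler-Lagrange equation and minimality give
\[
\cE(\phi_j)=\int q_*\nabla\phi_j\cdot\nabla\phi_j^0=\varsigma\Big(1-\frac1D\Big),\qquad\cE(\phi_j)\le\cE(\phi_j^0)=\frac1{2\rho}\Big(1-\frac1D\Big).
\]
For a lower bound, take the path along the comb that joins height $2\rho+1$ on tooth $j$ to the same height on another tooth. Its length is at most $C\rho$. On its translates by vectors of length at most $\frac14$, we have $q_*\ge c$ and $\phi_j$ changes by one. The Cauchy-Schwarz inequality, averaged over these translates, gives $1\le C\rho\,\cE(\phi_j)$. Thus $1/\varsigma=2\rho+r$ with $0\le r\le C\rho$, and
\[
\bar\phi_j(s)=\frac1D+\Big(\one_{i=j}-\frac1D\Big)\frac{s+r}{2\rho+r}.
\]

The difference $\psi=\phi_j-\bar\phi_j$ solves the same equation in the arm and has mean zero on each cross-section. Let $Y(s)=\int\psi^2q_*\td y\le1$, with the integral taken over that cross-section. The log-concave density $\beta$ satisfies a Poincar\'e inequality \cite{BGL}, so
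\[
Y''=2\int\big((\partial_s\psi)^2+|\nabla_y\psi|^2\big)q_*\td y\ge c^2Y .
\]
By the maximum principle, $Y(s)\le e^{-cs}+e^{-c(2\rho-s)}$. Then \eqref{eq:interior} gives
\begin{equation}\label{eq:psi}
|\nabla^k\psi|\le C_k\Lambda_*^{C_k}q_*^{-1/2}e^{-c\rho}\qquad\text{for }\rho-1\le s\le\rho .
\end{equation}

Let $\zeta(s)$ be a translate of a fixed smooth cutoff, equal to one for $s\le\rho-1$ and to zero for $s\ge\rho$. Define $\tilde\phi_j=\phi_j$ for $s\le\rho-1$, and $\tilde\phi_j=\bar\phi_j+\zeta\psi$ for larger $s$, with $\bar\phi_j$ continued affinely. Finally, set
\[
\Phi_j=\frac1D+\frac{2\rho+r}{\bar\ell}\Big(\tilde\phi_j-\frac1D\Big).
\]
Properties (a) and (b) follow from the construction. Property (c) follows from \eqref{eq:psi} and the identity $\dv(q_*\nabla\tilde\phi_j)=q_*(\zeta''\psi+2\zeta'\partial_s\psi)$. \qed

\section{Proof of Proposition~\ref{prop:drift}(iv)}\label{app:poincare}

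We use two standard facts \cite{BGL}. The Poincar\'e constant of a product measure is the largest constant of its factors, and that of a convolution is at most the sum of the two constants.

We begin with the graph. For any numbers $(f_v)_{v\in V}$, there is a number $\bar f$ such that
\begin{equation}\label{eq:discrete}
\sum_{v\in V}m(v)(f_v-\bar f)^2\le C\sum_{v\sim w}m(v)(f_v-f_w)^2 .
\end{equation}
On the core, this is the spectral gap. For a vertex $v$ with $|v|=j\ge1$, let $v_0,\dots,v_j=v$ be the path to it from the core. Then
\[
(f_v-f_{v_0})^2\le\sum_{i=1}^j2^{j-i+1}(f_{v_i}-f_{v_{i-1}})^2 .
\]
The descendants of $v_i$ at depth $j$ have total weight $m(v_i)(D-1)^{-(j-i)}$, and $D-1>2$. So $\sum_vm(v)(f_v-f_{v_0})^2$ is bounded by the right side of \eqref{eq:discrete}. The trees at each core vertex have total weight at most one, and \eqref{eq:discrete} follows.

Next we treat $p^\circ$. Let $q_v\le q$ be the weight \eqref{eq:qj} at $v$ with all teeth cut at $s=2$. It equals $q$ for $s\le1$ and on the unused arms of a leaf, and its total mass is a fixed constant. Arc length on a fixed finite connected comb satisfies a Poincar\'e inequality. By the two facts above, so does $q_v$, with a constant independent of $d$.

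For a smooth function $f$, let $f_v$ be its $q_v$-mean. Put $\cE_v=\int q_v|\nabla f|^2$, and let $\cE_e$ be the integral of $q|\nabla f|^2$ over the tube of $e=vw$. On that tube, let $F(s)=\int f\beta\td u$, with $s$ measured from $v$. Since $\sj=1+o(1)$,
\[
\iint(f-F)^2\beta\td u\td s+\int_0^\ell(F')^2\td s\le C\cE_e,\qquad\int_0^1(F-f_v)^2\td s\le C\cE_v .
\]
Hence $\sup_s(F-f_v)^2\le C\ell(\cE_v+\cE_e)$, and the same holds at $w$. It follows that
\[
\int_{C_v}q\,(f-f_v)^2\le C\ell^2\Big(\cE_v+\sum_{e\ni v}\cE_e\Big),\qquad(f_v-f_w)^2\le C\ell\,(\cE_v+\cE_e+\cE_w).
\]
Each cell has $q$-mass at most $C\ell$, neighboring vertices have comparable weights, and $p^\circ\asymp m(v)q/Z$ on $C_v$. Summing over $v$ and using \eqref{eq:discrete} gives $\kappa(p^\circ)\le C\ell^2$. Consequently $\kappa(\tilde p)\le C\ell^2$ as well.

It remains to combine the two densities. On a cell, $\Lambda$ is at most a constant plus a sum of at most $d$ terms of the form $\log(1/\beta(u_i))$ or $\log_+(1/q_*)$. Each has a bounded second moment under the normalized weight. By \eqref{eq:derivs}, $\|\nabla p^\circ\|_{L^1}\le Cd^3$, so
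\[
\|p^\circ-\tilde p\|_{L^1}\le\sigma\sqrt d\,\|\nabla p^\circ\|_{L^1}\le1 .
\]
Thus $\int\min\{p^\circ,\tilde p\}\ge\frac12$. Let $\bar f$ and $\tilde f$ be the means of $f$ under $p^\circ$ and $\tilde p$. Integrating $(\bar f-\tilde f)^2\le2(f-\bar f)^2+2(f-\tilde f)^2$ against this minimum gives $(\bar f-\tilde f)^2\le4(\Var_{p^\circ}f+\Var_{\tilde p}f)$. Therefore
\[
\int(f-\bar f)^2(p^\circ+\eta\tilde p)\le5\big(\Var_{p^\circ}f+\eta\Var_{\tilde p}f\big)\le C\ell^2\int|\nabla f|^2(p^\circ+\eta\tilde p),
\]
which proves $\kappa(p)\le C\ell^2$. \qed

\end{document}
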